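# Beyond Positional Rules in Differentially Private Rank Aggregation: Instant Run-Off and Kemeny–Young on Uniform Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error rate of a private ranking algorithm is the probability that its output differs from the true aggregated ranking. This paper studies the error rate for uniformly distributed profiles and a large number $M$ of candidates. When Gaussian noise is added to the histogram of rankings, the known upper bound for positional rules contains a factor $M^2$. We show that no positional rule avoids this factor, but that two other standard rules do. The factor has order exactly $M^{3/2}$ for instant run-off, and order between $M^{5/6}$ and $M^{4/3}$ for the Kemeny–Young method. We also find the order of the least error rate over all $(\epsilon,\delta)$-private algorithms on real-valued histograms, for $\epsilon\le1$, $\delta\le\epsilon/100$ and sufficiently many voters $N$. It is $\sqrt{M!}/(\epsilon N)$ times $M^{5/2}$ for plurality, $M^2$ for Borda count and instant run-off, and $M^{4/3}$ for Kemeny–Young.

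## I. Introduction

Elections, surveys and recommender systems combine many individual rankings into one. The individual rankings are often sensitive, and differential privacy [2] protects them by randomizing what is released. The randomness sometimes changes the outcome, so one would like to know which ranking rules tolerate it best.

In [1], Shang, Wang, Cuff and Kulkarni proposed to release the histogram of rankings with Gaussian noise and let the user choose the rule. For a uniformly distributed profile, they bounded the error rate of any positional rule by $O(M^2t\sqrt{\ln N})$, where
$$t=\frac{M!\sqrt{2\ln(2/\delta)}}{\epsilon N}.\tag{1}$$
They named four common rules: plurality, Borda count, instant run-off and Kemeny–Young. Their bound covers only the first two.

Later work measures accuracy in other ways. Private approximation of the Kemeny objective is studied in [3] and [4], and the worst-case margin needed to release a winner is studied in [5]. In [6], Gaussian limits describe near ties for a fixed number of candidates. Simulations in [7], with few candidates, found the Borda *winner* more stable than the instant run-off and Kemeny–Young winners. For full rankings, the closest work besides [1] is [8], which analyzes the probability that Gaussian noise changes the sorted order of a random vector. This is the Gaussian version of the positional case.

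In this paper, we compare all four rules in the model of [1]. For uniform profiles and all sufficiently large $M$, the contributions are the following.

- On the noisy histogram, every positional rule has error rate $\Theta(\min\{1,M^2t\})$. Thus the factor $\sqrt{\ln N}$ in [1] can be removed, and the factor $M^2$ cannot.
- On the same histogram, instant run-off has error rate $\Theta(\min\{1,M^{3/2}t\})$. For Kemeny–Young the error rate is $O(M^{4/3}t)$ and $\Omega(\min\{1,M^{5/6}t\})$. Both rules therefore need fewer voters than any positional rule, by a power of $M$.
- Suppose the algorithm may be designed for the rule. For $\epsilon\le1$, $\delta\le\epsilon/100$ and sufficiently large $N$, we determine the least error rate of each of the four rules up to absolute constants. Kemeny–Young then beats the best positional rule by a factor of order exactly $M^{2/3}$.

Section II gives the model. Section III reduces the error rates to two surface areas of a cone. Section IV estimates these areas for each rule, and Section V concludes.

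## II. Private Rank Aggregation

### A. Ranking Rules: Definitions and Notations

The candidates are $[M]=\{1,\dots,M\}$, and there are $n=M!$ possible ballots. A histogram is a vector $q\in\mathbb R^n$ indexed by ballots. The position of candidate $a$ in a ranking $\pi$ is $\pi(a)$, and $\mathrm{id}$ is the ranking $1\succ\dots\succ M$.

A *positional rule* has scores $s_1\ge\dots\ge s_M$ with $s_1>s_M$, and sorts the candidates by $\sum_\rho q_\rho s_{\rho(a)}$. Plurality has scores $(1,0,\dots,0)$, and Borda count has equally spaced scores.

*Instant run-off* counts each ballot for its favorite among the remaining candidates, eliminates the candidate with the lowest tally, and repeats. The output is the reverse of the elimination order.

Let $w_{ab}$ be the weight of ballots preferring $a$ to $b$, minus the weight of those preferring $b$ to $a$. The *Kemeny–Young* ranking maximizes $\sum_{a\succ_\pi b}w_{ab}$.

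These rules are neutral, meaning that they commute with relabeling the candidates. They remain defined when some counts are negative. Ties have probability zero below and are ignored.

We write $\varphi$ for the standard Gaussian density in any dimension, $\Phi$ for the normal distribution function, $Q=1-\Phi$, and $|\cdot|$ for the Euclidean norm of a vector. The positive constants $c,C$, and those implied by $\asymp$, are absolute. Throughout, $M$ exceeds an absolute constant, and $o(1)$ tends to zero as $M\to\infty$, uniformly in everything else.

### B. Differential Privacy and the Error Rate

As in [1], $q=Nv$, where $v$ is uniform on the simplex $\mathcal V=\{v\ge0:\sum_\rho v_\rho=1\}$. Since counts are real in this model, we call nonnegative histograms $q,q'$ *neighbors* if $\|q-q'\|_1\le1$.

**Definition 1** ([2]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(q)\in S]\le e^\epsilon\Pr[\mathcal M(q')\in S]+\delta$ for all neighbors $q,q'$ and all events $S$.

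After division by $N$, the algorithm of [1] releases $\hat v=v+(t/n)Z$, with $Z$ standard Gaussian and $t$ given by (1).

**Definition 2.** The error rate of a rule $g$ on the noisy histogram is $P_e=\Pr[g(\hat v)\ne g(v)]$. Its least error rate $P_e^*$ is the infimum of $\Pr[\mathcal M(q)\ne g(q)]$ over all $(\epsilon,\delta)$-private algorithms $\mathcal M$.

## III. General Error Bounds

In this section, we express $P_e$ and $P_e^*$ through the geometry of the region on which a rule outputs one ranking. We repeatedly use Prékopa's theorem [9], which states that marginals of log-concave functions are log-concave.

### A. Geometric Perspective of Ranking Rules

**Definition 3.** A neutral rule $g$ is *conic* if, ties aside, $g(q)=\mathrm{id}$ exactly when $Uq\in K$, where:

1. $U$ is a $d\times n$ matrix with $d<M^2$, $UU^T=I$ and $U\mathbf 1=0$, whose columns have squared length at most $M^3/n$;
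2. $K\subset\mathbb R^d$ is a convex polyhedral cone with at most $n$ facets;
3. for each facet $F$, with inner unit normal $\nu_F$, the largest and smallest entries of $U^T\nu_F$ are negatives of each other.

By neutrality, $K$ has Gaussian measure $1/n$. Define
$$\gamma_F=n\int_F\varphi,\qquad \omega_F=\sqrt n\,\|U^T\nu_F\|_\infty,\qquad \Gamma=\sum_F\gamma_F,\qquad \Gamma^*=\sum_F\omega_F\gamma_F .$$
If $F$ is given by $f\cdot q=0$, then $\omega_F$ is the largest entry of $f$ divided by its root mean square entry. We have $1\le\omega_F\le M^{3/2}$, and Gaussian isoperimetry gives $\Gamma\ge1$.

The numbers $\gamma_F$ depend only on the correlations of the defining linear forms under a standard Gaussian $q$. They may therefore be computed in any Gaussian model with the same correlations.

**Proposition 1.** *Positional rules, instant run-off and Kemeny–Young are conic.*

*Proof.* In each case the output is $\mathrm{id}$ exactly when at most $n$ linear forms in $q$ are positive. Each form changes sign when two suitable candidates are exchanged or, for Kemeny–Young, when all ballots are reversed. This gives condition 3 and orthogonality to $\mathbf 1$. The rows of $U$ will be an orthonormal basis of a space containing the forms.

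For a positional rule, take the span of the score differences. For Kemeny–Young, take the span of the $w_{ab}$. Both spaces are invariant under relabeling, which is transitive on ballots. Hence all columns of $U$ have squared length $d/n$.

For instant run-off, let $A_b^m$ be the indicator of the ballots whose favorite in $[m]$ is $b$. The forms are $A^m_b-A^m_m$ for $b<m$. Put $B_b^M=A_b^M$, and $B_b^m=A_b^m-A_b^{m+1}$ for $b\le m<M$. The latter indicates that $m+1$ is the favorite in $[m+1]$ and $b$ is the favorite in $[m]$. For fixed $m$, the $B_b^m$ have disjoint supports of size $n\lambda_m^2$, where
$$\lambda_M^2=\frac1M,\qquad \lambda_m^2=\frac1{m(m+1)}\quad(m<M).\tag{2}$$

The spaces $E_m=\{\sum_{b\le m}c_bB^m_b:\sum_b c_b=0\}$, $2\le m\le M$, are mutually orthogonal. Indeed, let $f\in E_m$ and $f'\in E_{m'}$ with $m<m'$. The function $f$ is supported on ballots where $m+1$ precedes all of $[m]$. On these ballots, permuting the labels in $[m]$ fixes $f'$ and averages $f$ to zero.

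The sum of the $E_m$ has dimension $\binom M2$. It contains the forms, because $A_b^m=\sum_{j\ge m}B_b^j$. A unit vector of $E_m$ has squared entries at most $1/(n\lambda_m^2)$. So each column of $U$ has squared length at most $\sum_m1/(n\lambda_m^2)\le M^3/n$. ∎

### B. Bounds for the Noisy Histogram

**Lemma 1.** *Let $p$ be the density of $x=nUv$ for a conic rule, and let $R=M^2$. Then $p$ is continuous, and $p=(1+o(1))\varphi$ on the ball $|x|\le R$. Outside this ball, the integrals of $p$ and $\varphi$ over $\mathbb R^d$, and over any hyperplane, are at most $e^{-M^4/6}$.*

*Proof.* We use the classical method of exponential tilting. Let $X_\rho$ be independent exponential variables of mean one. Let $z_\rho\in\mathbb R^{d+1}$ be column $\rho$ of $U$ with the entry $n^{-1/2}$ appended. Then $\sum z_\rho z_\rho^T=I$ and $|z_\rho|^2\le h:=2M^3/n$.

Let $p_W$ be the density of $W=\sum(X_\rho-1)z_\rho$. Given that the last coordinate of $W$ is zero, $X$ is uniform on $n\mathcal V$. By Stirling's formula, that coordinate has density $(1+o(1))/\sqrt{2\pi}$ at zero. Hence $p(x)=(1+o(1))\sqrt{2\pi}\,p_W(x,0)$.

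Put $\Lambda(\zeta)=\sum_\rho[-\ln(1-\zeta\cdot z_\rho)-\zeta\cdot z_\rho]$. For $|y|\le R$, Fourier inversion of $e^{y\cdot w}p_W(w)$ gives
$$p_W(y)=(2\pi)^{-d-1}\int e^{\Lambda(y+i\xi)-(y+i\xi)\cdot y}\,d\xi .$$
For $|\xi|\le R$ and $\zeta=y+i\xi$, Taylor expansion gives $\Lambda(\zeta)=\frac12\zeta\cdot\zeta+O(R^3\sqrt h)$. The integrand there is $(1+o(1))e^{-|y|^2/2-|\xi|^2/2}$.

For every $\xi$, the modulus of the integrand is at most
$$2e^{-|y|^2/2}\prod_\rho\Big(1+\tfrac12(\xi\cdot z_\rho)^2\Big)^{-1/2}\le2e^{-|y|^2/2}\psi(|\xi|),$$
where $\psi(r)=(1+hr^2/2)^{-1/(2h)}$. This follows from concavity of the logarithm, since the numbers $(\xi\cdot z_\rho)^2$ are at most $h|\xi|^2$ and sum to $|\xi|^2$.

For $r\ge R$ we have $-r\psi'(r)/\psi(r)\ge R^2/4\ge d+2$, so $\psi(r)\le e^{-R^2/5}(R/r)^{d+2}$. The integral of $\psi(|\xi|)$ over $|\xi|>R$ is thus at most $e^{O(M^2\ln M)-M^4/5}=o(1)$. This proves the estimate on the ball. Taking $y=0$ shows that the characteristic function of $W$ is integrable, which gives continuity.

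The density $p$ is log-concave. Comparing its values at $0$ and $Rx/|x|$ gives, for $|x|\ge R$,
$$p(x)\le e^{-R|x|/3}\le e^{-R^2/6}e^{-R|x|/6}.$$
The same bound holds for $\varphi$. In dimension $k<M^2$ we have $|x|\ge\|x\|_1/M$, so $e^{-R|x|/6}$ has integral at most $(12/M)^k\le1$. ∎

**Theorem 1.** *For every conic rule and every $t>0$, we have $P_e\asymp\min\{1,t\Gamma\}$.*

*Proof.* Let $G,Z$ be independent standard Gaussian vectors in $\mathbb R^d$. By neutrality, $P_e=n\Pr[x\in K,\ x+tZ\notin K]$. Let $\mathcal E(t)$ be the same expression with $G$ in place of $x$.

A point at distance $s$ from a hyperplane crosses it with probability $Q(s/t)$, and $\int_0^\infty Q(s/t)\,ds\le t$. By Lemma 1, points outside the ball contribute at most $n\min\{1,nt\}e^{-M^4/6}$ to either expression. Therefore
$$P_e=(1+o(1))\,\mathcal E(t)+o(1)\min\{1,t\}.$$

For the upper bound we use a standard rotation argument; compare [10]. Since $K$ is a cone, an error forces the curve $G\cos\theta+Z\sin\theta$ to leave $K$ at some $\theta\in[0,\arctan t]$. At each $\theta$, its position and velocity are independent standard Gaussian vectors. By Rice's formula, the expected number of exits through $F$ is $(2\pi)^{-1/2}\arctan(t)\int_F\varphi$. Thus $\mathcal E(t)\le t\Gamma/\sqrt{2\pi}$.

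For the lower bound, consider $r\mapsto n\Pr[\min_F\nu_F\cdot G\ge r]$. This function is log-concave, with value $1$ and derivative $-\Gamma$ at zero, so it is at most $e^{-\Gamma r}$. A point of $K$ within distance $t$ of a facet hyperplane leaves $K$ with probability at least $Q(1)$. Hence $\mathcal E(t)\ge Q(1)(1-e^{-t\Gamma})$. The theorem follows because $\Gamma\ge1$. ∎

### C. Asymptotic Error Rate of the Best Algorithm

**Theorem 2.** *Fix a conic rule, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/100$. For $N$ sufficiently large in terms of $M$, $\epsilon$ and the rule,*
$$P_e^*\asymp\frac{\sqrt{M!}}{\epsilon N}\,\Gamma^* .$$
*The upper bound holds for every $N$, with $\delta=0$.*

*Proof.* Scale each facet form $f$ so that $\|f\|_\infty=1$. Let $h_\pi(q)$ be the minimum of $f\cdot q$ over the facet forms of the region of $\pi$. This function is concave and 1-Lipschitz for $\|\cdot\|_1$. The function $S(r)=n\Pr[h_{\rm id}(q)\ge r]$ is log-concave on $\mathbb R$, and $S(0)=1$. By Lemma 1,
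$$\kappa:=-S'(0)=\frac{\sqrt n}N\sum_F\omega_F\,n\int_Fp=(1+o(1))\frac{\sqrt n}{N}\Gamma^* .$$
Log-concavity gives $S(r)\le e^{-\kappa r}$ for all real $r$.

For the upper bound, output $\pi$ with probability proportional to $\exp(\frac\epsilon2\min\{h_\pi(q),0\})$. This is the exponential mechanism [11] with a score of inverse-sensitivity type [12], and it is $(\epsilon,0)$-private. The true ranking has weight one, so the error rate is at most the expected total weight of the other rankings. If $\kappa\le\epsilon/4$, this equals
$$\int_0^\infty\frac\epsilon2e^{-\epsilon r/2}S(-r)\,dr-1\le\frac{\kappa}{\epsilon/2-\kappa}\le\frac{4\kappa}\epsilon .$$
Otherwise the bound $4\kappa/\epsilon$ is trivial.

For the lower bound, consider the histograms with $h_{g(q)}(q)\le1/\epsilon$. They have probability at least $1-e^{-\kappa/\epsilon}$. For each hyperplane $f\cdot q=0$ that carries a facet of some region, fix ballots $\rho^\pm$ with $f(\rho^\pm)=\pm1$. If the minimum defining $h_{g(q)}(q)$ is attained at $f$, put
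$$q'=q-(f\cdot q)(e_{\rho^+}-e_{\rho^-}).$$
Then $f\cdot q'=-f\cdot q$ and $\|q-q'\|_1\le2/\epsilon$.

Discard $q$ if the segment $[q,q']$ leaves $N\mathcal V$, or meets the slab $\{y:|f'\cdot y|\le1/\epsilon\}$ of another facet hyperplane. A discarded $q/N$ lies within $O(1/N)$ of two distinct hyperplanes from a fixed finite family, which includes the facets of $\mathcal V$. This has probability $O(N^{-2})$, with a constant depending on $M$, $\epsilon$ and the rule. On the remaining set, $q\mapsto q'$ is a measure-preserving involution, and $g(q')\ne g(q)$.

Let $\alpha,\alpha'$ be the error probabilities of a private algorithm at $q,q'$. Applying Definition 1 at most $3/\epsilon$ times along the segment gives
$$1-\alpha\le e^3\alpha'+3e^3\delta/\epsilon\le e^3\alpha'+0.61.$$
Hence $\alpha+\alpha'\ge c$. Averaging over the pairs gives $P_e^*\ge c\kappa/\epsilon$ for large $N$. ∎

## IV. Error Rates of Specific Rules

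In this section, we estimate $\Gamma$ and $\Gamma^*$. Every statement about $P_e^*$ is made under the assumptions of Theorem 2.

### A. Positional Rules

**Theorem 3.** *Every positional rule has $P_e\asymp\min\{1,M^2t\}$ and $P_e^*\ge cM^2\sqrt{M!}/(\epsilon N)$. Borda count attains the latter bound up to a constant, while plurality has $P_e^*\asymp M^{5/2}\sqrt{M!}/(\epsilon N)$.*

*Proof.* For Gaussian $q$, the centered scores are exchangeable, hence isotropic on the zero-sum subspace. The boundaries of the $n$ regions cover each of the $\binom M2$ equal-score hyperplanes twice. Thus $\Gamma^*\ge\Gamma=M(M-1)/\sqrt{2\pi}$. For Borda count, $\omega_F=(M-1)/\sqrt{M(M+1)/6}\le\sqrt6$. For plurality, $\omega_F=\sqrt{M/2}$. Now apply Theorems 1 and 2. ∎

### B. Instant Run-Off

Among $m$ independent tallies of unit variance, typical adjacent gaps have order $1/m$. Instant run-off needs only the gap between the two lowest tallies, and repeated elimination thins out the bottom of the list. We show that in these units the rate of near ties is at most of order $\sqrt m$, rather than $m$.

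Let $\xi_b^j$, for $b\in[M]$ and $2\le j\le M$, be independent standard normal variables. With $\lambda_j$ from (2), put
$$Y_b^m=\sum_{j=m}^M\lambda_j\xi_b^j,\qquad\text{so that }\operatorname{Var}Y_b^m=1/m .$$
By the orthogonality in Proposition 1, the forms $Y^m_b-Y^m_m$, $b<m$, have the correlations of the instant run-off forms. We may therefore use the following model.

Rounds are numbered $m=M,\dots,2$ by the number of survivors. In round $m$, the survivor $a_m$ with the least $Y_b^m$ is eliminated. Let $L_m$ be its value, let $D_m$ be its distance to the second lowest survivor, and let
$$\beta_m=-\mathbb E\,\xi^m_{a_m}.$$

We also need to vary the size of the latest increment. Fix $m$, and put $y_b=Y_b^{m+1}$ for the $m$ survivors, where $Y^{M+1}=0$. For $s>0$ and fresh standard normals $\xi_b$, let $L(s)$, $a(s)$ and $D(s)$ be the minimum, the minimizer and the lowest gap of the numbers $y_b+s\xi_b$. Put $\beta(s)=-\mathbb E\,\xi_{a(s)}$, so that $\beta(\lambda_m)=\beta_m$.

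**Lemma 2.** *The function $\mathbb EL(s)$ is concave with derivative $-\beta(s)$, and $\mathbb ED(s)\le s/\beta(s)$. Moreover,*
$$\Gamma=\sum_{m=2}^M\sqrt{\frac2m}\,\frac{\beta_m}{\lambda_m},\qquad\Gamma^*=\sum_{m=2}^M\frac{\beta_m}{\lambda_m}.\tag{3}$$

*Proof.* The first claim holds because $L(s)$ is a minimum of affine functions of $s$.

For $r\ge0$, the event $D(s)>sr$ says that some survivor $a$ is lowest even after $r$ is added to $\xi_a$. Shifting $\xi_a$ and summing over $a$ gives
$$\Pr[D(s)>sr]=\mathbb E\exp\big(r\xi_{a(s)}-r^2/2\big).\tag{4}$$
The derivative of (4) at $r=0$ is $-\beta(s)$. In particular, $\beta(s)\ge0$.

By symmetry, (4) is a constant times the probability that $M,\dots,m+1$ are eliminated in this order and that $y_m+s\xi_m+sr<y_b+s\xi_b$ for all $b<m$. These conditions are linear jointly in $r$ and the Gaussian variables. So (4) is log-concave in $r$, and is at most $e^{-\beta(s)r}$. Integrating gives the bound on $\mathbb ED(s)$.

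By (4), $D_m$ has density $\beta_m/\lambda_m$ at zero. Also $\Pr[D_m\le r]$ is $n$ times the Gaussian measure of the part of $K$ where $\min_{b<m}(Y_b^m-Y_m^m)\le r$. These forms have standard deviation $\sqrt{2/m}$, so the $\gamma_F$ of round $m$ sum to $\sqrt{2/m}\,\beta_m/\lambda_m$. Their weights are $\omega_F=\sqrt{m/2}$, which proves (3). ∎

The bound $\beta_m\le\sqrt{2\ln m}$ is immediate from the expected maximum of $m$ normal variables. To remove the logarithm, we first show that the lowest tally cannot fall quickly. The proof couples the process with a copy that is one round ahead. Couplings by rank are standard for particle systems with selection; see [13].

**Lemma 3.** *For $3\le m\le M$, we have $\mathbb EL_m-\mathbb EL_{m-1}\le\lambda_{m-1}$.*

*Proof.* Let $z^m\in\mathbb R^m$ list the survivors' values in round $m$ in increasing order. To obtain $z^m$ from $z^{m+1}$, delete the first entry, add independent $\mathcal N(0,\lambda_m^2)$ variables, and sort. We construct couplings of $z^m$ with a copy $\tilde z^{m-1}$ of $z^{m-1}$, and bound
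$$e_m=\mathbb E\sum_{i<m}(z_i^m-\tilde z_i^{m-1})_+^2 .$$
Two facts are used. Sorting both $a$ and $b$ does not increase $\sum(a_i-b_i)_+^2$, by convexity. Inserting an extra entry into $a$ does not increase its $i$th smallest entry.

We start with $m=M$. The top $M-1$ values of a sample of size $M$ dominate the first $M-1$ values, rank by rank. Add the same increments to equal ranks. This shows that $\tilde z^{M-1}$ can be coupled to dominate a sorted sample of $M-1$ independent $\mathcal N(0,1/(M-1))$ variables. Multiply that sample by $\sqrt{1-1/M}$ and insert one independent $\mathcal N(0,1/M)$ value. The result has the law of $z^M$, and
$$e_M\le\big(1-\sqrt{1-1/M}\big)^2\le1/M^2 .$$

Given $z^{m+1}$ and $\tilde z^m$, delete the first entry of each. Add $\lambda_m\xi_i$ and $\lambda_{m-1}\xi_i$, respectively, to their $i$th remaining entries, using the same fresh $\xi_i$. We have $(a+b)_+^2\le a_+^2+2a_+b+b^2$, and the cross terms have mean zero. Since $0\le\lambda_{m-1}-\lambda_m\le\lambda_m/(m-1)$,
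$$e_m\le e_{m+1}+(m-1)(\lambda_{m-1}-\lambda_m)^2\le e_{m+1}+\frac1{(m-1)m(m+1)}.$$
Summing gives
$$e_m\le\frac1{M^2}+\frac1{2m(m-1)}-\frac1{2M(M-1)}\le\lambda_{m-1}^2 .$$
Finally, $\mathbb EL_m-\mathbb EL_{m-1}=\mathbb E(z_1^m-\tilde z_1^{m-1})\le\sqrt{e_m}$. ∎

**Lemma 4.** *We have $\beta_m\le5$ for all $2\le m<M$. We have $\beta_m\ge c$ for at least $M/5$ values of $m$ with $M/2<m<M$.*

*Proof.* The bound $\beta_2\le\sqrt{2\ln2}$ covers $m=2$. For $3\le m<M$, put $s=(\lambda_m^2+\lambda_{m-1}^2)^{1/2}$, so that $\sqrt2\le s/\lambda_m\le\sqrt3$.

Give all $m$ survivors the increments of both round $m$ and round $m-1$. Only one candidate is eliminated between these increments, so $L_{m-1}$ is at most the second lowest of the resulting $m$ values. That value has the law of $L(s)+D(s)$. Concavity in Lemma 2 gives $\beta(s)\ge\beta_m$ and, if $\beta_m>0$,
$$\mathbb EL_{m-1}\le\mathbb EL(s)+\frac{s}{\beta(s)}\le\mathbb EL_m-(s-\lambda_m)\beta_m+\frac s{\beta_m}.$$
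Combining this with Lemma 3 and $\lambda_{m-1}\le\sqrt2\lambda_m$, we obtain
$$(\sqrt2-1)\beta_m-\sqrt3/\beta_m\le\sqrt2 .$$
Hence $\beta_m\le5$.

For the second claim, note that $a_{m-1}$ survives round $m$. Therefore
$$L_m+D_m\le Y^m_{a_{m-1}}=L_{m-1}-\lambda_{m-1}\xi^{m-1}_{a_{m-1}} .$$
Take expectations and sum over $M/2<m<M$. The terms $\mathbb EL_m$ telescope, and $|\mathbb EL_m|\le\sqrt{2\ln(2M)/m}$. Thus
$$\sum_m\mathbb ED_m\le5\ln2+o(1)\le4.$$
Since $\lambda_m\ge1/M$, at least $M/5$ of these rounds have $\mathbb ED_m\le16\lambda_m$. For them, $\Pr[D_m\le32\lambda_m]\ge1/2$.

Fix such a round and write $\xi=\xi^m$. Let $b^*$ minimize $y_b$ among the survivors, and put
$$\theta=\min_{b\ne b^*}\big(\xi_b+(y_b-y_{b^*})/\lambda_m\big).$$
The variable $\xi_{b^*}$ is standard normal and independent of $\theta$. The event $D_m\le32\lambda_m$ implies $\theta-\xi_{b^*}\le32$, so $\Pr[\theta\le33]\ge\frac12-Q(1)\ge\frac13$.

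If $\xi_{b^*}<\theta$, then $a_m=b^*$. Otherwise $\xi_{a_m}\le\theta$. It follows that
$$\beta_m=\mathbb E(\xi_{b^*}-\xi_{a_m})\ge\mathbb E(\xi_{b^*}-\theta)_+\ge Q(34)/3 .\qquad∎$$

**Theorem 4.** *For instant run-off,*
$$P_e\asymp\min\{1,M^{3/2}t\},\qquad P_e^*\asymp\frac{M^2\sqrt{M!}}{\epsilon N}.$$

*Proof.* Insert Lemma 4 and $\beta_M\le\sqrt{2\ln M}$ into (3). This gives $\Gamma\asymp M^{3/2}$ and $\Gamma^*\asymp M^2$. Apply Theorems 1 and 2. ∎

### C. The Kemeny–Young Method

For Gaussian $q$, the margins $w_{ab}$ and $w_{ac}$ have correlation $1/3$, and margins of disjoint pairs are uncorrelated. We may therefore use the standard model
$$w_{ab}=\eta_{ab}+u_a-u_b,\qquad\eta_{ba}=-\eta_{ab},$$
where the $u_a$ and the $\eta_{ab}$ with $a<b$ are independent standard normals. Let $\pi^*$ be the Kemeny–Young ranking.

For a ranking $\tau$, let $I(\tau)=\{(a,b):a<b,\ b\succ_\tau a\}$ be its set of inversions, and let $\Delta_a(\tau)=\tau(a)-a$. For any vector $y$,
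$$\sum_{(a,b)\in I(\tau)}(y_a-y_b)=y\cdot\Delta(\tau).\tag{5}$$
The next lemma shows that $\Gamma^*$ depends only on the share of the optimal objective that comes from $\eta$.

**Lemma 5.** $\displaystyle\Gamma^*=\sqrt3\;\mathbb E\sum_{a\succ_{\pi^*}b}\eta_{ab}$.

*Proof.* The cone $K$ is defined by $\sum_{I(\tau)}w_{ab}\ge0$ for all $\tau$. Consider a facet with inversion set $I$ and displacement vector $\Delta$. By (5), its inner normal in the coordinates $(\eta,u)$ is proportional to $(\mathbf 1_I,\Delta)$.

As a function on ballots, the same form has mean square $(|I|+|\Delta|^2)/3$. Its largest value is $|I|$, attained at the ballot $\mathrm{id}$. So the constant vector $V=(\mathbf 1,0)$ satisfies $V\cdot\nu_F=\omega_F/\sqrt3$ on every facet. The divergence theorem gives
$$n\int_K\Big(\sum_{a<b}\eta_{ab}\Big)\varphi=\sum_F(V\cdot\nu_F)\gamma_F=\Gamma^*/\sqrt3 .$$
By symmetry, the left side is the expectation in the lemma. ∎

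Now relabel the candidates so that $u_1>\dots>u_M$. The array $\eta$ keeps its law and is independent of $u$. Define
$$X(\pi)=-\sum_{I(\pi)}\eta_{ab},\qquad J(\pi)=\sum_{I(\pi)}(u_a-u_b)\ge0 .$$
Then $\pi^*$ maximizes $X-J$, and Lemma 5 reads $\Gamma^*=2\sqrt3\,\mathbb EX(\pi^*)$. Comparison with $\mathrm{id}$ gives $X(\pi^*)\ge J(\pi^*)$.

The upper bounds below use localization in the manner of noisy sorting [14], [15]. The lower bound uses the gain of order $\ell^{3/2}$ available from ordering $\ell$ items, familiar from tournaments [16].

**Lemma 6.** *We have $\mathbb EX(\pi^*)\asymp M^{4/3}$ and $\mathbb E|\Delta(\pi^*)|^2\le CM^{7/3}$.*

*Proof.* Put $\zeta_a=(M+1)\Phi(u_a)-(M+1-a)$. The $\Phi(u_a)$ are uniform order statistics, so $\mathbb E\zeta_a^2=a(M+1-a)/(M+2)$ and $\mathbb E|\zeta|^2\le M^2$. Since $\Phi$ is 1-Lipschitz and $-\sum_aa\Delta_a=|\Delta|^2/2$, identity (5) gives
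$$J(\pi)\ge\frac{|\Delta|^2/2+\zeta\cdot\Delta}{M+1}\ge\frac{|\Delta|^2}{8M}-\frac{|\zeta|^2}M.\tag{6}$$

For a power of two $\ell$, let $Z_\ell$ be the maximum of $X(\pi)$ over rankings with $|\Delta|^2\le M\ell^2$. We bound it by chaining. The variance of $X(\pi)-X(\pi')$ is the number of pairs that $\pi$ and $\pi'$ order differently. By the Diaconis–Graham inequality [17], this is at most $\|\Delta(\pi)-\Delta(\pi')\|_1$.

For $j=\ell,\ell/2,\dots,1$, classify these rankings by the integer vector $(\lfloor\Delta_a/j\rfloor)_a$. Its $\ell_1$ norm is at most $2M\ell/j$, so there are at most $(6e\ell/j)^M$ classes. The partitions are nested, and the last consists of singletons.

Choose a representative of each class. Link it to the representative of its parent class, or to $\mathrm{id}$ when $j=\ell$. The increment of $X$ along a link at level $j$ has variance at most $2Mj$. Therefore
$$0\le\mathbb EZ_\ell\le\sum_j\sqrt{2Mj}\,\sqrt{2M\ln(6e\ell/j)}\le CM\sqrt\ell .$$
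The Gaussian Poincaré inequality gives $\operatorname{Var}Z_\ell\le M\ell$. Hence $\mathbb EZ_\ell^2\le CM^2\ell$.

Let $\ell_0$ be the least power of two above $M^{2/3}$. Group the rankings with $|\Delta|>\ell_0\sqrt M$ into dyadic shells $\ell/2<|\Delta|/\sqrt M\le\ell$. Using $(2z-r)_+\le z^2/r$ for $r>0$, we get
$$\mathbb E\max_\pi\Big(2X(\pi)-\frac{|\Delta|^2}{8M}\Big)\le2\mathbb EZ_{\ell_0}+\sum_{\ell>\ell_0}\frac{32\,\mathbb EZ_\ell^2}{\ell^2}\le CM^{4/3}.$$
At $\pi^*$ we have $J\le X\le2X-J$. Together with (6), this proves both upper bounds.

For the lower bound, cut the candidates with $M/4\le a\le3M/4$ into consecutive blocks of size $\ell\ge2$, leaving any remainder in place. Reorder each block greedily. Place its next candidate $b$ above all earlier members $a$ if $-\sum_a\eta_{ab}>0$, and below all of them otherwise.

A candidate with $j$ earlier members contributes $\sqrt{j/(2\pi)}$ to $\mathbb EX$. For $\ell\le M/8$, the resulting ranking $\pi$ thus has $\mathbb EX(\pi)\ge cM\sqrt\ell$. The candidates used satisfy $|u_a|\le2|u|/\sqrt M$, so the ranges of $u$ on the blocks have expected sum at most $4$. Hence $\mathbb EJ(\pi)\le4\ell^2$, and
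$$\mathbb EX(\pi^*)\ge\mathbb E[X(\pi)-J(\pi)]\ge cM\sqrt\ell-4\ell^2 .$$
Taking $\ell$ to be a small constant times $M^{2/3}$ completes the proof. ∎

**Theorem 5.** *For the Kemeny–Young method,*
$$c\min\{1,M^{5/6}t\}\le P_e\le CM^{4/3}t,\qquad P_e^*\asymp\frac{M^{4/3}\sqrt{M!}}{\epsilon N}.$$

*Proof.* Lemmas 5 and 6 give $\Gamma\le\Gamma^*\asymp M^{4/3}$. By Theorems 1 and 2, it remains to show that $\Gamma\ge cM^{5/6}$.

Return to the original labels and condition on $K$. This does not change the law of any quantity that is invariant under relabeling. Put $H_a(u)=(M+1)\Phi(u_a)-(M+1-a)$. On $K$, the vector $H$ is a rearrangement of the vector $\zeta+\Delta(\pi^*)$ from Lemma 6. Hence there is $r=CM^{7/6}$ with $\Pr[|H|<r\mid K]\ge3/4$.

Consider the Lipschitz vector field $V=H\min\{1,r/|H|\}$, acting in the $u$ coordinates. The Jacobian of $H$ is positive and diagonal, and that of the projection onto a ball is positive semidefinite. So $\operatorname{div}V\ge0$ almost everywhere, and $\operatorname{div}V=(M+1)\sum_a\varphi(u_a)$ where $|H|<r$.

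Since $\mathbb E\varphi(u_a)=1/(2\sqrt\pi)>1/4$, the sum $\sum_a\varphi(u_a)$ exceeds $M/4$ with probability $1-o(1)$. As $|V|\le r$, the divergence theorem gives
$$r\Gamma\ge\mathbb E[\operatorname{div}V-u\cdot V\mid K]\ge M^2/8-r\sqrt M .$$
Dividing by $r$ yields $\Gamma\ge cM^{5/6}$. ∎

## V. Conclusions

For uniform profiles and many candidates, the factor $M^2$ in the bound of [1] is necessary for every positional rule. With the same released histogram, instant run-off reduces it to order exactly $M^{3/2}$, and Kemeny–Young to at most $M^{4/3}$. When the private algorithm is also optimized and the electorate is large enough, instant run-off matches Borda count up to constants, while Kemeny–Young has the exact exponent $4/3$.

The Kemeny–Young exponent on the noisy histogram is not determined here; we have shown only that it lies between $5/6$ and $4/3$. The constants have not been optimized, and the results concern the full ranking rather than the winner alone.
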